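\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pu}{p_{\rm upper}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Regret for the Probability Threshold\\ Robustness Measure without Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reliable design is one whose performance is likely to exceed a required level in a random environment. Iwazaki, Inatsu and Takeuchi studied the maximization of this probability, the probability threshold robustness (PTR) measure, from noisy evaluations of a Gaussian process. With $N$ designs and confidence $1-\delta$, their bound on the cumulative $\epsilon$-regret is of order at least $\kappa_TN^2\delta^{-2}\epsilon^{-4}$, where $\kappa_T$ is the maximum information gain. In the same model we obtain $\tilde O(N^2\delta^{-2}\epsilon^{-1})$, uniformly in the horizon $T$. We also bound the ordinary Bayes regret, with no slack $\epsilon$, by $\tilde O(N\sqrt T)$. These bounds contain no information gain and hold for every kernel with variances bounded above and below, whatever its smoothness or dimension. We prove matching lower bounds, up to logarithmic factors, with kernels of rank two. The same tools give the optimal query complexity of level set estimation, and regret $\tilde O(\sqrt{NT})$ for Gaussian and Mat\'ern kernels when the environment has a bounded density.
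\end{abstract}

\section{Introduction}
An engineer who tests a product can usually set both its design and its operating conditions. After release the design is fixed and the conditions are random. A natural goal of testing is therefore a design that meets its specification as often as possible.

Let $f(x,w)$ be the performance of a design $x\in\X$ in an environment $w\in\Omega$, let $P$ be the distribution of $w$, and let $h$ be the required level. The \emph{PTR measure} is
\[
\pu(x)=\int_\Omega\1[f(x,w)>h]\,dP(w).
\]
Iwazaki, Inatsu and Takeuchi \cite{IIT} introduced active learning for the optimization and level set estimation (LSE) of $\pu$ under a Gaussian process (GP) prior on $f$.

Observation noise is the main difficulty. The frequency of noisy responses above $h$ is a biased estimate of $\pu$, and the sign of $f-h$ is hard to learn where $f$ is close to $h$. The analysis in \cite{IIT} allows a slack $\epsilon$ in every round and learns this sign pointwise outside a thin band. It pays a high power of $1/\epsilon$ for the band, and the maximum information gain $\kappa_T$ \cite{Srinivas} for pointwise learning. For rough or high-dimensional priors, $\kappa_T$ can be almost linear in $T$.

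We show that pointwise learning is unnecessary. Queries can be chosen so that the posterior covariance has small operator norm, even though many posterior variances stay large. The points that remain uncertain are then weakly dependent, and their errors cancel in the integral. The other points are either safely classified or lie in a narrower band around $h$, on which we repeat the argument.

\paragraph{Contributions}
First, we construct a credible interval for $\pu(x)$ whose expected radius after $n$ queries is $\tilde O(n^{-1/2})$ for every kernel. Second, we use it to improve all three guarantees of \cite[Section~4]{IIT}, as shown in Table~\ref{tab}. This requires a new rule for choosing the environment (Appendix~\ref{app:old}). Third, we prove that the new bounds are minimax optimal up to logarithmic factors. Finally, we reduce the dependence on $N=|\X|$ to $\sqrt N$ for standard kernels and continuous environments.

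\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & \cite{IIT} & This paper & Lower bound\\
\midrule
$\epsilon$-regret, confidence $1-\delta$ & $\kappa_TN^2\delta^{-2}\epsilon^{-4}$ & $N^2\delta^{-2}\epsilon^{-1}$ & $N^2\delta^{-2}\epsilon^{-1}$\\
Bayes regret ($\epsilon=0$), $T\ge N^2$ & $(\kappa_TN^2)^{1/7}T^{6/7}$ & $N\sqrt T$ & $N\sqrt T$\\
Queries for LSE & $\kappa_TN^2\delta^{-2}\epsilon^{-5}$ & $N^2\delta^{-2}\epsilon^{-2}$ & $N^2\delta^{-2}\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Orders for a fixed noise level and fixed variance bounds. We omit logarithms, as well as the additional small polynomial factors in \cite{IIT}. Its second entry comes from adding $\epsilon T$ to Theorem~4.2 of \cite{IIT} and optimizing $\epsilon$.}
\label{tab}
\end{table}

\paragraph{Related works}
Bayesian optimization of general robustness measures is studied in \cite{Box,RRGP}. In particular, \cite{RRGP} proves expected regret $\tilde O(\sqrt{T\kappa_T})$ for six measures, including the expectation and the value-at-risk. These analyses transfer pointwise accuracy for $f$ to the measure. The PTR measure is discontinuous in $f$ and is not among the six, and Theorem~\ref{thm:lower} shows that such a bound is false for it. LSE of a distributionally robust PTR measure is treated in \cite{DR}. Reliability maximization for rare failures is developed and tested in \cite{BCB}. For a single design, \cite{Bect} proposes sequential estimators of a failure probability and \cite{BBG} proves their consistency. To our knowledge, the regret bounds of \cite{IIT} have remained the best available for the PTR measure.

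We borrow several tools. Lemma~\ref{lem:design} adapts the lower barrier argument of Batson, Spielman and Srivastava \cite{BSS}, which is used for sampling in function spaces in \cite{CD,CDKU}. Lemma~\ref{lem:conc} follows from the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}. Shrinking the set of ambiguous points in stages is familiar from LSE \cite{Gotovos,TruVar}. The prior bound on the mass of a band around $h$ is from \cite{IIT}, and the reduction of Thompson sampling to confidence bounds is from \cite{RVR}.

\section{Preliminaries}
We use the model of \cite{IIT}. The set $\X$ is finite with $N\ge2$ elements, $\Omega\subset\mathbb R^q$ is compact, and $P$ is known. The function $f$ is drawn from $\mathcal{GP}(0,k)$, where $k$ is known and
\[
0<\sigma_0^2\le k((x,w),(x,w))\le1\quad\text{for all }(x,w).
\]
So that all integrals are defined, we take $f$ jointly measurable and $k$ measurable with a separable reproducing kernel Hilbert space. This covers every continuous kernel and every finite $\Omega$. In round $t$ the algorithm chooses $(x_t,w_t)$ and observes $f(x_t,w_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. We write
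\[
\Gamma_0=\frac{N\sigma}{\sigma_0},\qquad \Gamma=\sqrt N+\Gamma_0,\qquad L_T=\Big\lceil3\log\frac{2NT}{\sigma_0}\Big\rceil\ge5 .
\]

\paragraph{Optimization Setting}
Let $x^*$ maximize $\pu$, with ties broken by a fixed order. For $\epsilon\ge0$, the cumulative and Bayes $\epsilon$-regrets are
\[
R_T(\epsilon)=\sum_{t=1}^T\big(\pu(x^*)-\epsilon-\pu(x_t)\big),\qquad BR_T(\epsilon)=\E R_T(\epsilon).
\]
Thus $R_T(\epsilon)=R_T(0)-\epsilon T$. The symbols $\Pr$ and $\E$ refer to the prior, the noise and the randomness of the algorithm.

\paragraph{Level Set Estimation Setting}
Given $\alpha\in(0,1)$, the algorithm partitions $\X$ into $\hat{\mathcal H}$ and $\hat{\mathcal L}$. The output is \emph{$\epsilon$-accurate} if $\pu\ge\alpha-\epsilon$ on $\hat{\mathcal H}$ and $\pu\le\alpha+\epsilon$ on $\hat{\mathcal L}$.

\subsection{Gaussian Process}
For fixed $x$, the covariance of $f(x,\cdot)$ has the form $\langle\varphi_w,\varphi_{w'}\rangle$, where $\varphi$ is a bounded measurable map into a separable Hilbert space. After queries at $w_1,\dots,w_n$, which may be adaptive, the posterior is a GP with covariance
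\begin{equation}\label{eq:post}
c(w,w')=\langle\varphi_w,A^{-1}\varphi_{w'}\rangle,\qquad A=I+\sigma^{-2}\sum_{i=1}^n\varphi_{w_i}\otimes\varphi_{w_i}.
\end{equation}
This covariance has the same form, with features $A^{-1/2}\varphi_w$. We write $\Phi$ for the standard normal distribution function.

\section{Proposed Algorithm}
Throughout this section we fix a horizon $T$ and write $L=L_T$.

\subsection{Credible Interval of PTR Measure}
We first give the rule for choosing environments. Let $\varphi$ be the feature map of the current posterior of $f(x,\cdot)$. Let $\nu$ be a probability measure on $\Omega$ with $\int\|\varphi_w\|^2d\nu\le s^2$, and put
\[
\Sigma=\int\varphi_w\otimes\varphi_w\,d\nu(w),\qquad a=\frac1{\sigma^2+s^2},\qquad M_0=I.
\]
The rule $\textsc{Design}(\nu,s,n)$ keeps $\varphi$ fixed and does the following for $i=1,\dots,n$. It sets $G_i=M_{i-1}-a\Sigma$, draws $w_i$ from $\nu$ conditioned on the set
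\begin{equation}\label{eq:accept}
\big\{w:\ \tr\big(\Sigma\,(G_i+\sigma^{-2}\varphi_w\otimes\varphi_w)^{-1}\big)\le s^2\big\},
\end{equation}
and sets $M_i=G_i+\sigma^{-2}\varphi_{w_i}\otimes\varphi_{w_i}$.

\begin{lemma}\label{lem:design}
The rule is well defined. After the queries $w_1,\dots,w_n$, the posterior covariance $c$ satisfies
\[
\iint u(w)u(w')c(w,w')\,d\nu(w)d\nu(w')\le\frac{\sigma^2+s^2}{n}\int u^2d\nu\qquad\text{for all }u\in L^2(\nu).
\]
\end{lemma}

A bound of this kind makes the mass of an excursion set concentrate.

\begin{lemma}\label{lem:conc}
Let $\pi$ be a finite measure on a set $S$. Let $Z$ be a jointly measurable centered GP on $S$ with unit variances and covariance $\langle\psi_w,\psi_{w'}\rangle$, where $\psi$ is a measurable map into a separable Hilbert space. Suppose that $\|\int u\psi\,d\pi\|^2\le\lambda\int u^2d\pi$ for all $u\in L^2(\pi)$. Then, for any measurable $z:S\to\mathbb R$, the variable $F=\int\1[Z(w)>z(w)]\,d\pi(w)$ satisfies
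\[
\Pr\big\{|F-\E F|>\sqrt{\lambda\pi(S)L/2}\big\}\le2e^{-L}.
\]
\end{lemma}

Algorithm~\ref{alg:int} combines the two lemmas at the scales $s_j=2^{-j}$. At scale $j$, the set $S_j$ is still uncertain and is handled by averaging. The set $D_j$ is classified, and $B_{j+1}$ is passed to the next scale. A call makes $Ln$ queries. It starts from the prior and uses only its own observations.

\begin{algorithm}[h]
\caption{$\textsc{Interval}(x,n)$}\label{alg:int}
\begin{algorithmic}
\STATE $B_0\leftarrow\Omega$, \ $b\leftarrow2\sqrt L$.
\FOR{$j=0$ to $L-1$}
\STATE Query $f(x,\cdot)$ at the points of $\textsc{Design}(P(\cdot\mid B_j),s_j,n)$. If $P(B_j)=0$, query a fixed point $n$ times instead.
\STATE Let $\mu_j$ and $v_j$ be the resulting posterior mean and standard deviation of $f(x,\cdot)$.
\STATE $S_j\leftarrow\{w\in B_j: v_j(w)>s_{j+1}\}$.
\STATE $D_j\leftarrow\{w\in B_j\setminus S_j: |\mu_j(w)-h|>bs_{j+1}\}$.
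\STATE $B_{j+1}\leftarrow B_j\setminus(S_j\cup D_j)$.
\ENDFOR
\STATE $\hat p\leftarrow\sum_{j<L}\big[\int_{S_j}\Phi((\mu_j-h)/v_j)\,dP+P(D_j\cap\{\mu_j>h\})\big]$.
\STATE $Y\leftarrow\sigma\sqrt{2L}\sum_{j<L}P(B_j)/s_j+\sqrt n\,P(B_L)$.
\ENSURE Center $\hat p\in[0,1]$ and radius $W=(2L+Y)/\sqrt n$.
\end{algorithmic}
\end{algorithm}

The posterior standard deviation at the start of scale $j$ is at most $s_j$ on $B_j$, so each use of \textsc{Design} meets its requirement.

\begin{proposition}\label{prop:int}
For every $x\in\X$ and $1\le n\le T$, the output of $\textsc{Interval}(x,n)$ satisfies
\[
\Pr\{|\hat p-\pu(x)|>W\}\le3Le^{-L},\qquad \E Y\le\frac{5L^2\sigma}{\sigma_0}+\frac{\sqrt L}{N}.
\]
\end{proposition}

The three statements above are proved in Appendix~\ref{app:ci}.

\subsection{Optimization}
Each design $x$ has its own sequence of calls $\textsc{Interval}(x,2^r)$, $r=0,1,2,\dots$. Whenever $x$ is selected, this sequence advances by one query, which determines $w_t$. The design stores a center and a radius, both initially $1/2$. When a call finishes with a smaller radius, its output replaces the stored pair. We write $(\hat p_t(x),W_t(x))$ for the pair stored at the start of round $t$. It remains to choose $x_t$.

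\paragraph{UCB-based strategy}
Multiscale UCB (MS-UCB) selects a maximizer $x_t$ of $U_t(x)=\hat p_t(x)+W_t(x)$.

\paragraph{Thompson Sampling based strategy}
MS-TS chooses $x_t$ as BPT-TS of \cite{IIT} does. It draws a function from the posterior given all observations of the run and maximizes the PTR measure of that function, breaking ties as for $x^*$.

Neither strategy takes $\epsilon$ or $\delta$ as input. Their \emph{anytime versions} run in consecutive blocks with horizons $1,2,4,\dots$ and discard the data after each block.

\subsection{Level Set Estimation}
MS-LSE uses the same sequences of calls and selects a maximizer $x_t$ of $W_t(x)$. After $T$ rounds it returns $\hat{\mathcal H}=\{x:\hat p_{T+1}(x)\ge\alpha\}$ and $\hat{\mathcal L}=\X\setminus\hat{\mathcal H}$.

\section{Theoretical Results}
The proofs for this section are in Appendix~\ref{app:proofs}. We begin with the regret without slack.

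\begin{theorem}\label{thm:bayes}
For every $T\ge1$, MS-UCB and MS-TS with horizon $T$ satisfy
\[
BR_T(0)\le71\,\Gamma L_T^{5/2}\sqrt T .
\]
Their anytime versions satisfy this bound for all $T$, with $250$ in place of $71$.
\end{theorem}

The next theorem is the counterpart of the main theorem of \cite{IIT}.

\begin{theorem}\label{thm:hp}
Let $\delta\in(0,1)$ and run either anytime version. With probability at least $1-\delta$, simultaneously for all $T\ge1$ and $\epsilon\in(0,1)$,
\[
R_T(0)\le\frac{250\,\Gamma L_T^{9/2}\sqrt T}{\delta},\qquad
R_T(\epsilon)\le\frac{C\,\Gamma^2}{\delta^2\epsilon}\log^9\frac{2\Gamma}{\sigma_0\delta\epsilon},
\]
where $C$ is an absolute constant.
\end{theorem}

For LSE, a deterministic number of queries suffices.

\begin{theorem}\label{thm:lse}
MS-LSE satisfies $\E\max_x|\hat p_{T+1}(x)-\pu(x)|\le36\,\Gamma L_T^{5/2}/\sqrt T$. If $T\ge(36\Gamma)^2L_T^5/(\delta\epsilon)^2$, then with probability at least $1-\delta$ its output is $\epsilon$-accurate for every $\alpha$.
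\end{theorem}

The polynomial dependence on $N$ and $1/\delta$ is unusual for GP methods, but it cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\sigma>0$, $\sigma_0\in(0,1]$ and $\delta\in(0,1/16]$. For each statement below there is an instance with finite $\Omega$, $h=0$, and a kernel of rank two and constant variance $\sigma_0^2$, on which the statement holds for every algorithm.
\begin{enumerate}
\item[(a)] Given $T\ge1$, with probability greater than $\delta$,
\[
R_T(0)\ge\min\Big\{\frac T4,\frac{\Gamma_0\sqrt T}{768\,\delta}\Big\}.
\]
In particular, $\delta=1/16$ gives $BR_T(0)\ge\min\{T/64,\ \Gamma_0\sqrt T/768\}$.
\item[(b)] Given $\epsilon\in(0,1/8]$, let $T_\epsilon=\lfloor(\Gamma_0/(1536\,\delta\epsilon))^2\rfloor$. With probability greater than $\delta$, $R_{T_\epsilon}(\epsilon)\ge\epsilon T_\epsilon$. Moreover, for a suitable $\alpha$, an LSE algorithm with at most $T_\epsilon$ queries fails to be $\epsilon$-accurate with probability greater than $\delta$.
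\end{enumerate}
\end{theorem}

We have $\Gamma=(1+\sigma_0/(\sigma\sqrt N))\Gamma_0$, and trivially $R_T(0)\le T$. Hence, for fixed $\sigma$, the minimax Bayes regret over the instances of the model is
\[
\tilde\Theta\big(\min\{T,\ N\sqrt T/\sigma_0\}\big),
\]
and Theorems~\ref{thm:hp} and~\ref{thm:lse} are also optimal up to logarithms. The dependence on $\sigma$ is optimal as well whenever $\sigma\sqrt N\ge\sigma_0$.

The hard instances have $\kappa_T\le\log(1+T/\sigma^2)$. For $N=\lceil\sqrt T\rceil$ they have bounded $|\Omega|$ and force linear regret. So no bound of the form $\sqrt{T\kappa_T}\,\mathrm{polylog}(N|\Omega|T)$ holds for the PTR measure.

These instances use environments that are almost perfectly correlated or anticorrelated. Without such degeneracy, the same algorithms do better.

\begin{theorem}\label{thm:std}
Suppose that $P$ has a Lebesgue density bounded by $p_{\max}$. Suppose also that, for some $c_0>0$ and all $x,w,w'$, the prior correlation $\rho$ of $f(x,w)$ and $f(x,w')$ satisfies $1-\rho^2\ge c_0^2\|w-w'\|^2$. Then MS-UCB and MS-TS satisfy
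\[
BR_T(0)\le C'L_T^{7/2}\sqrt{NT},
\]
where $C'$ depends only on $q,p_{\max},c_0,\sigma$ and $\sigma_0$.
\end{theorem}

The Gaussian kernel and all Mat\'ern kernels satisfy the correlation condition on a compact $\Omega$. Indeed, their correlation $\rho(r)$ at distance $r>0$ is continuous, lies in $(0,1)$, and has $\liminf_{r\to0}(1-\rho(r))/r^2>0$.

\section{Conclusion}
For finitely many designs, we determined the minimax regret and LSE complexity of the PTR measure up to logarithmic factors. Neither depends on the information gain. The results concern the number of queries, and we have not studied computational cost or empirical performance. The sharp logarithmic factors and the optimal rates for a continuum of designs remain open.

\appendix

\section{Derivation of the credible interval}\label{app:ci}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We show by induction that $M_i$ is positive with bounded inverse and that $\tr(\Sigma M_i^{-1})\le s^2$. This holds for $i=0$ because $\tr\Sigma\le s^2$.

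Write $M=M_{i-1}$ and $G=G_i$. Let $\lambda_l\ge0$ be the eigenvalues of the trace class operator $\tilde\Sigma=M^{-1/2}\Sigma M^{-1/2}$, and let $\Psi=\sum_l\lambda_l\le s^2$. Since $a\Psi<1$, the operator $G=M^{1/2}(I-a\tilde\Sigma)M^{1/2}$ is positive with bounded inverse. Put $\gamma_l=\lambda_l/(1-a\lambda_l)$, so that $\gamma_l-\lambda_l=a\lambda_l\gamma_l$, and put $\Delta=a\sum_l\lambda_l\gamma_l$. Then
\[
\tr(\Sigma G^{-1})=\sum_l\gamma_l=\Psi+\Delta,\qquad \tr(\Sigma G^{-1}\Sigma G^{-1})=\sum_l\gamma_l^2 .
\]
By $a\Psi<1$ and the Cauchy--Schwarz inequality,
\[
\sum_l\gamma_l^2-\frac\Delta a=a\sum_l\lambda_l\gamma_l^2\ge a^2\Psi\sum_l\lambda_l\gamma_l^2\ge\Delta^2 .
\]
Since $1/a\ge\sigma^2+\Psi$, we get $\sum_l\gamma_l^2\ge\Delta(\sigma^2+\Psi+\Delta)$. Equivalently,
\[
\int\langle\varphi_w,G^{-1}\Sigma G^{-1}\varphi_w\rangle\,d\nu\ge\Delta\int\big(\sigma^2+\langle\varphi_w,G^{-1}\varphi_w\rangle\big)\,d\nu .
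\]
The same inequality therefore holds between the integrands on a set of positive $\nu$-measure. For $w$ in that set, the Sherman--Morrison formula gives
\[
\tr\big(\Sigma(G+\sigma^{-2}\varphi_w\otimes\varphi_w)^{-1}\big)
=\Psi+\Delta-\frac{\langle\varphi_w,G^{-1}\Sigma G^{-1}\varphi_w\rangle}{\sigma^2+\langle\varphi_w,G^{-1}\varphi_w\rangle}\le\Psi\le s^2 .
\]
So the set \eqref{eq:accept} has positive measure, and any $w_i$ in it continues the induction.

The operator in \eqref{eq:post} is $A=M_n+na\Sigma\succeq na\Sigma$. Let $y=\int u\varphi\,d\nu$ and $z=A^{-1}y$. The double integral in the lemma equals $Q=\langle y,z\rangle=\langle z,Az\rangle$, and
\[
Q=\int u(w)\langle\varphi_w,z\rangle\,d\nu\le\|u\|_{L^2(\nu)}\langle z,\Sigma z\rangle^{1/2}\le\|u\|_{L^2(\nu)}\sqrt{Q/(na)} .
\]
Hence $Q\le\|u\|_{L^2(\nu)}^2/(na)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the following case of \cite[Theorem~1(i)]{CDP}. If $(Z_1,\dots,Z_m)$ is a centered Gaussian vector with unit variances and covariance matrix at most $rI$, then all nonnegative measurable functions $g_i$ satisfy
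\begin{equation}\label{eq:cdp}
\E\prod_{i=1}^mg_i(Z_i)\le\prod_{i=1}^m\big(\E g_i(Z_i)^r\big)^{1/r}.
\end{equation}
The case $\pi(S)=0$ is trivial. Otherwise, dividing $\pi$, $\lambda$ and $F$ by $\pi(S)$, we may assume $\pi(S)=1$.

Draw $\omega_1,\omega_2,\dots$ independently from $\pi$ and independently of $Z$. The Gram matrix of $\psi_{\omega_1},\dots,\psi_{\omega_m}$ has norm $m\lambda_m$, where
\[
\lambda_m=\Big\|\frac1m\sum_{i\le m}\psi_{\omega_i}\otimes\psi_{\omega_i}\Big\|\in(0,1].
\]
By the strong law of large numbers in the space of Hilbert--Schmidt operators, $\lambda_m\to\|\int\psi\otimes\psi\,d\pi\|$ almost surely. This limit is at most $\lambda$, because $\int\psi\otimes\psi\,d\pi=VV^*$ for the map $Vu=\int u\psi\,d\pi$, and $\|V\|^2\le\lambda$.

Let $\xi_i=\1[Z(\omega_i)>z(\omega_i)]-\Phi(-z(\omega_i))$. Given the $\omega_i$, each $\xi_i$ is centered and lies in an interval of length one. Inequality \eqref{eq:cdp} with $r=m\lambda_m$ and Hoeffding's lemma give, for $\theta\in\mathbb R$,
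\[
\E\Big[\exp\Big(\frac\theta m\sum_{i\le m}\xi_i\Big)\,\Big|\,\omega\Big]
\le\prod_{i\le m}\E\big[e^{\theta\lambda_m\xi_i}\mid\omega\big]^{1/(m\lambda_m)}\le e^{\theta^2\lambda_m/8}.
\]
The strong law conditionally on $Z$ gives $m^{-1}\sum_{i\le m}\xi_i\to F-\E F$ almost surely. By bounded convergence, $\E e^{\theta(F-\E F)}\le e^{\theta^2\lambda/8}$. Chernoff's bound now yields $\Pr\{|F-\E F|>t\}\le2e^{-2t^2/\lambda}$, and we take $t=\sqrt{\lambda L/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Let $\mathcal F_j$ be generated by the queries and responses of the call through scale $j$. The sets $S_j,D_j,B_{j+1}$ are determined by $\mathcal F_j$. The sets $S_j,D_j$ $(j<L)$ and $B_L$ partition $\Omega$, and we bound the error on each of them.

\emph{Uncertain points.} Condition on $\mathcal F_j$ and suppose $P(S_j)>0$. On $S_j$, the process $Z=(f(x,\cdot)-\mu_j)/v_j$ is centered Gaussian with unit variances. Apply Lemma~\ref{lem:design} with $\nu=P(\cdot\mid B_j)$ to the function $u\1_{S_j}/v_j$. Since $v_j>s_j/2$ on $S_j$, the hypothesis of Lemma~\ref{lem:conc} holds for the restriction of $P$ to $S_j$ with
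\[
\lambda=\frac{4P(B_j)}n\Big(1+\frac{\sigma^2}{s_j^2}\Big).
\]
The conditional mean of $P(S_j\cap\{f(x,\cdot)>h\})$ is $\int_{S_j}\Phi((\mu_j-h)/v_j)\,dP$. Except with probability $2e^{-L}$, the deviation from this mean is at most
\[
\sqrt{\frac{2L}nP(B_j)P(S_j)\Big(1+\frac{\sigma^2}{s_j^2}\Big)}
\le\sqrt{\frac{2L}n}\Big(\sqrt{P(S_j)}+\frac{\sigma P(B_j)}{s_j}\Big),
\]
where we used $P(S_j)\le P(B_j)\le1$.

\emph{Classified points.} For $w\in D_j$ we have $|\mu_j(w)-h|>bv_j(w)$. Given $\mathcal F_j$, the indicators $\1[f(x,w)>h]$ and $\1[\mu_j(w)>h]$ therefore differ with probability at most $\Phi(-b)\le e^{-2L}$. By Markov's inequality, except with probability $e^{-L}$, they differ on a subset of $D_j$ of mass at most $e^{-L}P(D_j)$.

\emph{Coverage.} Disjointness gives $\sum_j\sqrt{P(S_j)}\le\sqrt L$ and $\sum_jP(D_j)\le1$. The error on $B_L$ is at most $P(B_L)$. Thus, except with probability $3Le^{-L}$,
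\[
|\hat p-\pu(x)|\le\frac{\sqrt2L+Y}{\sqrt n}+e^{-L}\le W,
\]
because $\sqrt n\,e^{-L}\le1\le(2-\sqrt2)L$.

\emph{Expected radius.} Let $1\le j\le L$. If $w\in B_j$, then $v_{j-1}(w)\le s_j$ and $|\mu_{j-1}(w)-h|\le bs_j$. A Gaussian variable is within one standard deviation of its mean with probability greater than $2/3$, so
\begin{equation}\label{eq:band}
\Pr\{|f(x,w)-h|\le(b+1)s_j\mid\mathcal F_{j-1}\}\ge\tfrac23\quad\text{on the event }\{w\in B_j\}.
\end{equation}
The prior density of $f(x,w)$ is at most $1/(\sqrt{2\pi}\sigma_0)$. Taking expectations and using $L\ge5$, we obtain
\[
\Pr\{w\in B_j\}\le\frac32\sqrt{\frac2\pi}\,\frac{(b+1)s_j}{\sigma_0}\le\frac{3\sqrt L\,s_j}{\sigma_0}.
\]
By Fubini's theorem $\E P(B_j)\le3\sqrt L\,s_j/\sigma_0$, and this is trivially true for $j=0$ too. Since $3\log2>2$, we have $s_L\le(\sigma_0/(2NT))^2$. Therefore
\[
\E Y\le\frac{3\sqrt2L^2\sigma}{\sigma_0}+\frac{3\sqrt{LT}\,s_L}{\sigma_0}\le\frac{5L^2\sigma}{\sigma_0}+\frac{\sqrt L}N.\qedhere
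\]
\end{proof}

\section{Proofs}\label{app:proofs}
Give each call $\textsc{Interval}(x,2^r)$ its own noise variables and random seeds, independent of each other and of $f$. Each of these is used at most once, so the law of the interaction is unchanged. The output of every call, including its value $Y_{x,r}$ of $Y$, is now defined whether or not the algorithm completes that call. Proposition~\ref{prop:int} applies to each such output.

Only calls with $2^r\le T$ can be completed, and there are at most $1+\log_2T\le L$ of them for each design. Let $\mathcal E$ be the event that all their intervals contain the corresponding value $\pu(x)$. Since $e^{-L/3}\le1/(2NT)$ and $3L^2e^{-2L/3}\le4$,
\begin{equation}\label{eq:good}
\Pr(\mathcal E^c)\le3NL^2e^{-L}\le2/T .
\end{equation}
On $\mathcal E$ we have $|\hat p_t(x)-\pu(x)|\le W_t(x)$ for all $x$ and all $t\le T+1$.

\subsection{Regret Bounds of MS-UCB and MS-TS}

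\begin{lemma}\label{lem:sum}
For any rule that selects $x_t$, we have $\E\sum_{t\le T}W_t(x_t)\le35\,\Gamma L^{5/2}\sqrt T$.
\end{lemma}
\begin{proof}
Let $T_x$ be the number of selections of $x$. Those made during its first call contribute at most $\min\{L,T_x\}/2\le\sqrt{LT_x}/2$. During call $r+1$, the design is selected at most $L2^{r+1}$ times, and its stored radius is at most $(2L+Y_{x,r})2^{-r/2}$. This call starts only if $L2^r\le T_x$. Using $\sum_{r\ge0:\,2^r\le z}2^{r/2}\le3.5\sqrt z$, we get
\[
\sum_{t:\,x_t=x}W_t(x)\le15L^{3/2}\sqrt{T_x}+2L\sum_{r:\,L2^r\le T}2^{r/2}Y_{x,r}.
\]
The range of the last sum is deterministic. Sum over $x$, use $\sum_x\sqrt{T_x}\le\sqrt{NT}$, and apply Proposition~\ref{prop:int}. The expectation is at most
\[
15L^{3/2}\sqrt{NT}+7\sqrt{LT}\,\big(5L^2\Gamma_0+\sqrt L\big)\le35\,\Gamma L^{5/2}\sqrt T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
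For MS-UCB, $U_t(x^*)\le U_t(x_t)$. For MS-TS, the history before round $t$ determines $U_t$, and given that history $x_t$ and $x^*$ have the same law. In both cases $\E U_t(x^*)\le\E U_t(x_t)$, so
\[
\E[\pu(x^*)-\pu(x_t)]\le\E\big[\pu(x^*)-U_t(x^*)+U_t(x_t)-\pu(x_t)\big].
\]
On $\mathcal E$, the quantity in the last expectation is at most $2W_t(x_t)$. It is always at most $5/2$, since $0\le U_t\le3/2$. By \eqref{eq:good},
\begin{equation}\label{eq:reduce}
BR_T(0)\le2\,\E\sum_{t\le T}W_t(x_t)+5 .
\end{equation}
Lemma~\ref{lem:sum} gives the first claim.

For the anytime versions, let $R^{(i)}\ge0$ be the regret of the complete block with horizon $2^i$. That block has the law of a fresh run. Hence $\E R^{(i)}\le71\Gamma L_{2^i}^{5/2}2^{i/2}$. The blocks with $2^i\le T$ cover the first $T$ rounds, and summing over them gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
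Since $\sum_{i\ge0}1/((i+1)(i+2))=1$, Markov's inequality shows that, with probability at least $1-\delta$,
\[
R^{(i)}\le(i+1)(i+2)\cdot71\,\Gamma L_{2^i}^{5/2}2^{i/2}/\delta\qquad\text{for all }i\ge0 .
\]
If $2^i\le T$, then $i+2\le L_T$. Summing over these $i$ proves the first inequality.

On the same event, put $H=250\Gamma/\delta$. Then
\[
R_T(\epsilon)\le HL_T^{9/2}\sqrt T-\epsilon T\le\frac{H^2L_T^9}{4\epsilon}.
\]
There is nothing to prove if $R_T(\epsilon)\le0$. Otherwise $T\le H^2L_T^9/\epsilon^2$, and so
\[
L_T\le1+3\log(2N/\sigma_0)+6\log(H/\epsilon)+27\log L_T .
\]
Since $N\le\Gamma^2$, this bounds $L_T$ by an absolute multiple of $\log(2\Gamma/(\sigma_0\delta\epsilon))$. The second inequality follows.
\end{proof}

\subsection{Accuracy of MS-LSE}
\begin{proof}[Proof of Theorem~\ref{thm:lse}]
Stored radii never increase, and $x_t$ has the largest one. Hence $\max_xW_{T+1}(x)\le T^{-1}\sum_{t\le T}W_t(x_t)$. The estimation error is at most $W_{T+1}(x)$ on $\mathcal E$ and at most one otherwise. By Lemma~\ref{lem:sum} and \eqref{eq:good}, the expected maximal error is at most $35\Gamma L^{5/2}/\sqrt T+2/T$, which proves the first claim. If the maximal error is at most $\epsilon$, the output is $\epsilon$-accurate for every $\alpha$. Markov's inequality gives the second claim.
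\end{proof}

\subsection{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Let $K\ge1$ be an integer, chosen below, and let $\ell=48\delta/(NK)$. Then $NK\ell\le3<\pi$. Take $\X=\{0,\dots,N-1\}$, and let $P$ be uniform on $\Omega=\{0,\dots,K-1\}\times\{0,1\}$. Write a standard Gaussian vector in $\mathbb R^2$ as $\tau(\cos\theta,\sin\theta)$. With $i=x+Nj$, define
\[
f(x,(j,0))=\sigma_0\tau\sin(\theta-i\ell),\qquad f(x,(j,1))=\sigma_0\tau\sin((i+1)\ell-\theta).
\]
These values are linear in the Gaussian vector and have variance $\sigma_0^2$. So $f$ is a centered GP of rank two.

For $0\le i'<NK$ let $I_{i'}=(i'\ell,(i'+1)\ell)$, and let $\mathcal A$ be the event that $\theta$ lies in one of these arcs. If $\theta\in I_{i'}$, the first value above is positive exactly when $i\le i'$, and the second exactly when $i\ge i'$. Hence
\begin{equation}\label{eq:gap}
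\pu(x)=\frac12+\frac1{2K}\1[x\equiv i'\ (\mathrm{mod}\ N)] .
\end{equation}
In particular, adjacent arcs have different optimal designs.

\emph{Identification is hard.} Suppose that
\begin{equation}\label{eq:small}
\sqrt T\le K\Gamma_0/(96\delta),
\end{equation}
which is equivalent to $2\sigma_0\ell\sqrt T\le\sigma$. We claim that every guess $\hat x$ based on $T$ adaptive queries satisfies
\begin{equation}\label{eq:ident}
\Pr(\mathcal A\cap\{\hat x\ne x^*\})>\delta .
\end{equation}
Fix $\tau\le2$. The functions with parameters $\theta$ and $\theta+\ell$ differ by at most $2\sigma_0\ell$ everywhere. By the chain rule, the Kullback--Leibler divergence between the two laws of the interaction is at most $2T\sigma_0^2\ell^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. When $\theta$ and $\theta+\ell$ lie in adjacent arcs, the two error probabilities of $\hat x$ therefore sum to at least $1/2$.

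Group the arcs into $\lfloor NK/2\rfloor\ge NK/3$ disjoint adjacent pairs. The angle $\theta$ is uniform and independent of $\tau$, and $\Pr\{\tau\le2\}=1-e^{-2}$. So the left side of \eqref{eq:ident} is at least
\[
(1-e^{-2})\cdot\frac{NK}3\cdot\frac{\ell}{2\pi}\cdot\frac12=\frac{4(1-e^{-2})}{\pi}\,\delta>\delta .
\]

Now let $\hat x$ be a most frequently selected design. If $\hat x\ne x^*$, then $x^*$ is selected at most $T/2$ times. Under \eqref{eq:small}, it follows from \eqref{eq:gap} and \eqref{eq:ident} that
\begin{equation}\label{eq:reglow}
\Pr\{R_T(0)\ge T/(4K)\}>\delta .
\end{equation}

\emph{Part (a).} Take $K=\lceil96\delta\sqrt T/\Gamma_0\rceil$. Then \eqref{eq:small} holds and $K\le\max\{1,192\delta\sqrt T/\Gamma_0\}$. The claim follows from \eqref{eq:reglow}. The bound in expectation follows because $R_T(0)\ge0$.

\emph{Part (b).} Take $K=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. Then \eqref{eq:small} holds for $T=T_\epsilon$, and $1/(4K)\ge2\epsilon$. The regret claim follows from \eqref{eq:reglow}. For LSE take $\alpha=1/2+1/(4K)$. On $\mathcal A$, every value in \eqref{eq:gap} is at distance more than $\epsilon$ from $\alpha$, so an $\epsilon$-accurate output has $\hat{\mathcal H}=\{x^*\}$. Apply \eqref{eq:ident} with $\hat x$ the first element of $\hat{\mathcal H}$, or any fixed design if $\hat{\mathcal H}$ is empty.
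\end{proof}

\subsection{Regret Bound for Nondegenerate Kernels}
\begin{proof}[Proof of Theorem~\ref{thm:std}]
Here $C'$ may change from line to line. Consider one call with $n\le T$, and let $1\le j\le L$ and $d_j=(b+1)s_j$. By \eqref{eq:band}, on the event $\{w,w'\in B_j\}$, both $f(x,w)$ and $f(x,w')$ are within $d_j$ of $h$ with conditional probability at least $1/3$. Under the prior, the standard deviation of $f(x,w')$ given $f(x,w)$ is at least $\sigma_0c_0\|w-w'\|$. Bounding the two Gaussian densities gives
\[
\Pr\{w,w'\in B_j\}\le\frac{3d_j}{\sigma_0}\min\Big\{1,\frac{d_j}{\sigma_0c_0\|w-w'\|}\Big\}.
\]
Every ball of radius $r$ has $P$-mass at most $C'\min\{1,r\}$. Thus, for $u>0$,
\[
\int\min\Big\{1,\frac u{\|w-w'\|}\Big\}dP(w')\le C'\int_0^1\min\{1,u/t\}\,dt\le C'u\log(e+1/u).
\]
Since $2^{-L}\le d_j\le3\sqrt L\,s_j$, integrating over $w$ and $w'$ yields $\E P(B_j)^2\le C'L^2s_j^2$. This also holds for $j=0$. Minkowski's inequality and $\sqrt T s_L\le1$ then give $\E Y^2\le C'L^5$.

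Counting selections as in Lemma~\ref{lem:sum},
\[
\E\sum_{t\le T}W_t(x_t)^2\le\sum_{x\in\X}\Big(\frac L4+\sum_{r:\,2^r\le T}2L\,\E(2L+Y_{x,r})^2\Big)\le C'NL^7 .
\]
By the Cauchy--Schwarz inequality, $\E\sum_{t\le T}W_t(x_t)\le C'L^{7/2}\sqrt{NT}$. Substituting this into \eqref{eq:reduce} completes the proof.
\end{proof}

\section{Why the choice of environment must change}\label{app:old}
The algorithms of \cite{IIT} choose $w_t$ to maximize the posterior variance of the exceedance indicator. The threshold is shifted only where the posterior mean is within a small parameter $\eta$ of $h$. For $\eta\le1$, this rule admits no sublinear regret bound that is uniform over kernels.

To see this, take $\X=\{1,2\}$, $\Omega=\{0,\dots,T\}$, $P(\{0\})=1/2$ and $h=1$. Let $f(1,0)$ and $f(2,0)$ have variance $1/4$, and let $f(1,i)=f(2,i)$ have variance $1$ for $i\ge1$. Let these $T+2$ variables be independent. An unqueried point has posterior mean zero, so its threshold is not shifted. Its indicator has variance $\Phi(1)\Phi(-1)$ if $i\ge1$, and the smaller variance $\Phi(2)\Phi(-2)$ if $i=0$. In each of the first $T$ rounds some $i\ge1$ is unqueried, so the environment $0$ is never chosen. Hence $x_t$ is independent of $f(\cdot,0)$, and
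\[
BR_T(0)=\tfrac12\,\Phi(2)\Phi(-2)\,T .
\]
On the same instance, Theorem~\ref{thm:bayes} gives $\tilde O(\sqrt T)$ for MS-UCB and MS-TS.

\end{document}
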